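# The Persistence Threshold of HAR Inference Under Nonstationarity When the Inverse Covariance Matrix Decays Polynomially

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how persistent regression errors can be if a HAR confidence interval is to match the length of the infeasible interval, while its coverage must hold without stationarity and without a bound on persistence. Coverage is required whenever the inverse covariance matrix decays away from its diagonal with a given exponent $s\in(0,2]$. This permits unit roots, explosive episodes and autoregressive coefficients that change at every date. Regressors are nonrandom and satisfy a leverage bound. Innovations are independent, with bounded densities and fourth moments if $s>1$, and Gaussian if $s\le1$. Let $L$ measure persistence, with $L=1/(1-\rho)$ for an AR(1). We construct a uniformly asymptotically valid interval that attains the infeasible length when $L=o(T^{s-1})$ for $s>1$, and when $L=o((\log T)^{s/(2-s)})$ for $s\le1$. For $s\ne1$, no interval can improve the order of these thresholds, even in the Gaussian location model. In that model, requiring coverage only for stationary errors would permit any $L=o(T^{s/2}/\sqrt{\log T})$.

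**JEL Classification**: C12, C14, C22

**Keywords**: Adaptive confidence interval, HAR inference, Long-run variance, Lower bound, Nonstationarity, Persistence.

## 1 Introduction

Heteroskedasticity and autocorrelation robust (HAR) inference has to cope with two features of economic data: strong persistence and second moments that change over time. Consistent estimators of the long-run variance (LRV) allow for the second feature [see Newey and West (1987), Andrews (1991) and Casini (2023)]. Fixed-$b$ methods reduce the size distortions caused by the first when the data are stationary [see Kiefer, Vogelsang and Bunzel (2000), Jansson (2004) and Sun, Phillips and Jin (2008)].

Casini (2024) showed that fixed-$b$ statistics lose their pivotal limit under nonstationarity. He proposed estimated critical values, and his simulations found them accurate for both nonstationary and strongly dependent data. His theory assumes piecewise continuous second moments and summable autocovariances, so it bounds the persistence in advance. He gave the AR(1) with an arbitrary sequence of roots in $(-1,1)$ as a case it does not cover. This leaves a basic question. Can any procedure be robust to both features at once and still be as precise as if the LRV were known?

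Some restriction is needed, since a random constant in the errors cannot be told apart from an intercept [cf. Pötscher (2002)]. We restrict how fast the inverse covariance matrix decays away from its diagonal. The decay exponent is $s\in(0,2]$, which corresponds roughly to autoregressive coefficients of order $k^{-1-s}$ at lag $k$. The covariance matrix has no upper bound and need not vary smoothly over time. An interval must cover uniformly over this class. We then ask up to which persistence $L$ it can match the length of the infeasible interval.

We determine this threshold for every $s\neq1$. The table gives the answer in the Gaussian location model.

| Decay exponent | Sharp threshold without stationarity | Attainable if only stationary errors must be covered |
|---|---|---|
| $0<s<1$ | $(\log T)^{s/(2-s)}$ | $o(T^{s/2}/\sqrt{\log T})$ |
| $1<s<2$ | $T^{s-1}$ | $o(T^{s/2}/\sqrt{\log T})$ |
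| $s=2$ | $T$ | $o(T)$ |

When $L$ is of smaller order than the threshold, robustness to both features is asymptotically free. We prove this for linear regressions with nonrandom regressors under a leverage bound. For $s>1$, the innovations need only be independent with bounded densities and fourth moments. When $L$ is of larger order than the threshold, every valid interval is longer than the infeasible one by a diverging factor, at some covariance matrices arbitrarily close to a benchmark of AR(1) type. For $1<s<2$ and $L=o(T^{s/2})$, we find the exact order of this factor. Thus, for every $s<2$, nonstationarity imposes a cost that no choice of kernel, bandwidth, critical value or bootstrap can remove.

The reason is that changing volatility can hide persistence. Consider the product of a slowly moving Gaussian process and a rapidly moving one with a small nonzero mean. Given the slow factor, the product has a nonzero mean, short memory and drifting volatility. Given the fast factor, it has mean zero and very long memory. The data cannot tell which factor is the parameter. Stationarity rules out the second reading.

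The closest work treats strong dependence under stationarity. Müller (2014) constructs tests for a stationary AR(1) with a root arbitrarily close to one, and Dou (2024) derives optimal tests given a restriction on the spectrum. Preinerstorfer and Pötscher (2016) show that the usual tests of an intercept have size one over the stationary AR(1) class. Pötscher and Preinerstorfer (2018) give conditions for size control in general covariance models, but do not determine the attainable length. Under nonstationarity, Ibragimov and Müller (2010) assume that block estimates are asymptotically independent, whereas we verify the corresponding property from the data. Toulis (2019) proposes a reflection test for AR(1) errors with time-varying roots, and Andrews and Li (2024) give uniform inference on a smoothly varying root. We know of no earlier sharp persistence threshold for a nonparametric, nonstationary class.

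Two general ideas are borrowed. Mixture lower bounds on interval length, and adaptation through a preliminary test, come from nonparametric statistics [see Low (1997) and Hoffmann and Nickl (2011)]. Our cutoff arguments are discrete forms of the Caccioppoli inequality and the IMS localization formula [see Simon (1983)].

Section 2 sets out the model. Section 3 constructs the interval. Section 4 gives the lower bounds and the comparison with stationarity. Section 5 concludes. All proofs are in the supplement that follows the references.

## 2 HAR Inference in the Linear Regression Model

Let
$$y_t=x_t'\beta_0+e_t,\qquad t=1,\dots,T,$$
where the $T\times p$ regressor matrix $X$ is nonrandom with rank $p$, and $p$ is fixed. Let $P=X(X'X)^{-1}X'$, $M=\mathrm{Id}-P$, $h_t=P_{tt}$ and $\widehat e=My$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order.

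The parameter of interest is $\theta=r'\beta_0$ with $r\neq0$. Its OLS estimator satisfies $\widehat\theta-\theta=w'e$, where $w=X(X'X)^{-1}r$. Set
$$a=w/\|w\|,\qquad \Sigma=\mathrm{Var}(e),\qquad \Omega_T=a'\Sigma a .$$
The infeasible interval is $\mathrm{CI}^\circ=[\widehat\theta\pm z\|w\|\Omega_T^{1/2}]$, where $z$ is the $1-\alpha/2$ standard normal quantile. In the location model, $x_t=1$ and $\Omega_T$ is the finite-sample LRV.

For a symmetric matrix $E$ and a real $m\ge1$, define the seminorm
$$[E]_m=\Big\|\big(|E_{ij}|\min\{1,|i-j|/m\}^2\big)_{i,j}\Big\|.$$
Fix $s\in(0,2]$, $\Lambda>0$ and $H\ge3$.

**Assumption 2.1.** $T\sum_{t}h_t^2\le H$.

**Assumption 2.2.** $\Sigma$ is positive definite, and $\Theta=\Sigma^{-1}$ satisfies $[\Theta]_m\le\Lambda m^{-s}$ for all $m\geq1$. We denote this class of covariance matrices by $\mathcal M(s,\Lambda)$.

**Assumption 2.3.** The vector $e$ is the lower triangular Cholesky factor of $\Sigma$ times a vector $u$ of independent variables with mean zero and variance one. If $s>1$, then $\mathbb Eu_t^4\le H$ and $u_t$ has a density bounded by $H$. If $s\le1$, the $u_t$ are normal.

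Assumption 2.1 holds when the regressors have bounded sample fourth moments and $X'X/T$ is uniformly nonsingular. It allows polynomial trends and breaks at fixed fractions of the sample.

Assumption 2.2 moves the usual summability condition from the covariance matrix to its inverse. It holds if the row sums of the weighted matrix obey the same bound. For example, let
$$e_t=\sum_{k<t}\phi_{t,k}e_{t-k}+\sigma_tu_t,\qquad |\phi_{t,k}|\le b_k,\qquad\sigma_t\ge\underline\sigma>0 .$$
With $b_0=1$, we have $|\Theta_{ij}|\le\underline\sigma^{-2}\sum_kb_kb_{k+|i-j|}$. Hence the assumption holds for some $\Lambda$ with $s<2$ if $b_k=O(k^{-1-s})$, and with $s=2$ if $\sum k^2b_k<\infty$. The coefficients and variances may otherwise change arbitrarily, and no stability condition is imposed. Casini's AR(1) with arbitrary roots in $(-1,1)$ and unit innovation variance lies in $\mathcal M(2,2)$.

We call an interval $\mathrm{CI}$ *valid* if
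$$\liminf_{T\to\infty}\ \inf\ \mathbb P(\theta\in \mathrm{CI})\ge1-\alpha,$$
where the infimum is over $\beta_0$ and all laws satisfying Assumptions 2.2–2.3.

We evaluate its length $|\mathrm{CI}|$ at laws of persistence $L\ge1$. These form the class $\mathcal P(L,K)$ of laws satisfying Assumptions 2.2–2.3 and
$$\max_t\Sigma_{tt}\le KL,\qquad\|\Sigma\|\le KL^2,\qquad\Omega_T\ge L^2/K. \tag{2.1}$$
For $L=1$, these conditions describe short memory with a nondegenerate LRV. In the location model, they hold for an AR(1) started at zero with unit innovation variance and any nonnegative roots satisfying $1-\rho_t\asymp1/L$, where $L\le T$. The bounds (2.1) are never assumed for coverage.

## 3 A Uniformly Valid Interval of Infeasible Length

Define
$$L_T^*=\begin{cases}(\log T)^{s/(2-s)},&0<s\le1,\\ T^{s-1},&1<s\le2.\end{cases}$$
Take any sequence $1\le L_T=o(L_T^*)$, and integers $q=q_T\to\infty$ with $q^7L_T\le L_T^*$ for large $T$. The interval is built in two steps.

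The first step checks the rolling residual variance. Let $m_T=T$ if $s>1$, and $m_T=\lceil L_T\log T\rceil$ if $s\le1$. A *window* is a set of $m_T$ consecutive dates in the sample. The check is
$$\max_{\text{windows }W}\ \frac1{m_T}\sum_{t\in W}\widehat e_t^{\,2}\le qL_T. \tag{3.1}$$
If it fails, we report $\widehat{\mathrm{CI}}=\mathbb R$. Uninformative intervals are to be expected when the model contains nearly unidentified cases [cf. Dufour (1997)].

The second step uses batch means. Split the sample into consecutive blocks $I_1,\dots,I_{2q}$. The even blocks have length $\lfloor T/q^2\rfloor$, and the odd blocks share the remaining dates as equally as possible. Let $A$ be a $T\times p$ matrix whose columns are an orthonormal basis of the column space of $X$, with first column $a$. Write its rows as $A_t'$. Put $\widehat Z_j=\sum_{t\in I_j}A_t\widehat e_t$, with first coordinate $\widehat Z_{j1}$, and
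$$\widehat S=\Big(\sum_{j\text{ odd}}\widehat Z_{j1}^2\Big)^{1/2},\quad
\widehat D=\max_{j\text{ odd}}|\widehat Z_{j1}|+\Big(\sum_{j\text{ even}}\widehat Z_{j1}^2\Big)^{1/2},\quad
\widehat N=\Big(\sum_j\|\widehat Z_j\|^2\Big)^{1/2}.$$
If (3.1) holds, we report
$$\widehat{\mathrm{CI}}=\Big[\widehat\theta\pm\|w\|\big(z\widehat S+q^{1/8}\widehat D+q^{-1/4}\widehat N\big)\Big]. \tag{3.2}$$
Here $\widehat S^2$ estimates $\Omega_T$. The term in $\widehat D$ protects against variance concentrated in a few blocks. The term in $\widehat N$ accounts for the estimation of $\beta_0$.

**Theorem 3.1.** *Let Assumptions 2.1–2.3 hold, and let $1\le L_T=o(L_T^*)$ and $q$ be as above.*

*(i) $\widehat{\mathrm{CI}}$ is valid for every fixed $\Lambda$ and $H$.*

*(ii) For every fixed $K$, uniformly over $\beta_0$ and $\bigcup_{1\le L\le L_T}\mathcal P(L,K)$,*
$$|\widehat{\mathrm{CI}}|/|\mathrm{CI}^\circ|\overset{\mathbb P}{\to}1\qquad\text{and}\qquad\mathbb P(\theta\in\widehat{\mathrm{CI}})\to1-\alpha .$$

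The associated test has asymptotic size at most $\alpha$ over the whole model. On the classes in part (ii), it has the local power of the infeasible test. The constants $\Lambda$, $H$ and $K$ need not be known.

For $s=2$, coverage extends to all autoregressions of a given order with bounded time-varying coefficients and innovation variances bounded away from zero. The infeasible length is then attained for any $L_T=o(T)$, the whole range short of local-to-unity.

The main step of the proof shows that if (3.1) holds with nonvanishing probability, then $\|\Sigma\|=o(T^s)$. This makes separated blocks nearly uncorrelated. For $s>1$, the residual sum of squares suffices. For $s\le1$ it does not, and the proof uses the absence of rare large windows to bound $\|\Sigma\|$ by a small power of $T$.

## 4 Sharpness of the Threshold in a Gaussian Location Model

Now let $y_t=\beta_0+e_t$ and $\theta=\beta_0$. Define the symmetric matrix $\Theta_L=\Sigma_L^{-1}$ by
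$$x'\Theta_Lx=\sum_{t=2}^T(x_t-x_{t-1})^2+L^{-2}\sum_{t=1}^Tx_t^2 .$$
Apart from two corner entries, this is the inverse covariance matrix of a stationary AR(1) with $1-\rho\sim1/L$. It satisfies $[\Theta_L]_m\le2m^{-2}$ and gives $\Omega_T=L^2$.

We take $\Lambda\ge3$, which is only a choice of units. Let $\mathcal N(L,\varepsilon)$ be the set of Gaussian laws with $\Sigma\in\mathcal M(s,\Lambda)$ and
$$\Sigma_L\preceq\Sigma\preceq(1+\varepsilon)\Sigma_L .$$
For $L\le T$ and $\varepsilon\le1$, this set is contained in $\mathcal P(L,4)$ (see Section S.A.2). On it, $|\mathrm{CI}^\circ|\asymp L/\sqrt T$.

**Theorem 4.1.** *Let $\Lambda\ge3$, $\alpha<1/2$ and $\varepsilon\in(0,1)$. Let $\mathrm{CI}$ be any interval that is valid over the Gaussian laws with $\Sigma\in\mathcal M(s,\Lambda)$, and let $L$ depend on $T$.*

*(i) Suppose that $s<2$, $L\le T^{s/2}$ and $L/L_T^*\to\infty$. If $s=1$, suppose also that $L/\log^3T\to\infty$. Then, for some $c>0$,*
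$$\liminf_{T\to\infty}\ \sup_{\beta_0,\ \mathcal N(L,\varepsilon)}\mathbb P\Big(|\mathrm{CI}|\ge c\,\Pi_T\frac L{\sqrt T}\Big)\ge1-2\alpha-\varepsilon,$$
*where $\Pi_T\to\infty$ is given by*
$$\Pi_T=\begin{cases}L^{1/s-1/2},&s<1,\\ L^{1/2}/\log T,&s=1,\\ (L/T^{s-1})^{1/2},&s>1.\end{cases}$$

*(ii) Suppose that $s\le2$ and $L\ge T^{s/2}$. Then, for $e\sim\mathscr N(0,\Sigma_L)$ and any positive sequence $\ell_T$,*
$$\liminf_{T\to\infty}\sup_{\beta_0}\mathbb P(|\mathrm{CI}|\ge\ell_T)\ge1-2\alpha.$$

Suppose $s\ne1$ and $L_T/L_T^*\to\infty$. Apply the theorem with $L=\min\{L_T,T^{s/2}\}$. It shows that no valid interval has length $O_{\mathbb P}(|\mathrm{CI}^\circ|)$ uniformly over $\bigcup_{L\le L_T}\mathcal P(L,4)$. So $L_T^*$ is the sharp threshold.

The next result shows that the factor $\Pi_T$ is attained for $s>1$, and that the loss is due to nonstationarity.

**Theorem 4.2.** *Consider the location model under Assumptions 2.2–2.3, and fix $K$.*

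*(i) Let $s>1$. There is an interval, depending only on $(s,\Lambda,H,\alpha)$ and the data, with coverage at least $1-\alpha$ for every $T\ge2$. Whenever $L=o(T^{s/2})$, its length is*
$$O_{\mathbb P}\Big(\frac L{\sqrt T}\big(1+L/T^{s-1}\big)^{1/2}\Big)$$
*uniformly over $\mathcal P(L,K)$.*

*(ii) Let the errors be Gaussian, $s\in(0,2]$ and $1\le L_T=o(T^{s/2}/\sqrt{\log T})$. There is an interval that is valid over the stationary (Toeplitz) members of $\mathcal M(s,\Lambda)$ and satisfies the conclusion of Theorem 3.1(ii).*

The constant $\Lambda$ depends on the units of $y_t$. One can instead measure it relative to $\varsigma^2=T^{-1}\sum_{t\ge2}\mathbb E(e_t-e_{t-1})^2$. This gives a scale-invariant model with the same threshold.

**Corollary 4.1.** *In the location model, impose Assumptions 2.2–2.3 and define $\mathcal P(L,K)$ in terms of $e/\varsigma$ instead of $e$. Theorem 3.1 holds if the right side of (3.1) is multiplied by $\widehat\varsigma^{\,2}=T^{-1}\sum_{t\ge2}(y_t-y_{t-1})^2$. If $\Lambda\geq6$, the bounds of Theorem 4.1 apply to every interval that is valid in this model.*

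The resulting interval is location and scale equivariant. For $s>1$, its first step requires that the Durbin–Watson statistic be at least $1/(qL_T)$.

Additional comments:

1. For Gaussian errors, one interval serves all $s$ and $\Lambda$. Take $L_T=q=\lceil\log\log T\rceil$ and $m_T=\lceil L_T\log T\rceil$. The conditions of Theorem 3.1 then hold for every $s\le1$, and $\mathcal M(s,\Lambda)\subset\mathcal M(1,\Lambda)$ for $s>1$. This interval is valid on each class and has the infeasible length under short memory.

2. Theorem 4.1 concerns the full class $\mathcal M(s,\Lambda)$, and part (i) concerns a neighborhood of $\Sigma_L$. We do not claim the same bound for every parametric subclass or at the single law $\Sigma_L$.

3. At $s=1$, we locate the threshold only between $\log T$ and $\log^3T$. For $s\le1$, we do not determine the exact order of the length above the threshold.

4. The constants in (3.1)–(3.2) were chosen to keep the proofs short. We report no simulations and make no claim about the length of the interval in small samples.

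## 5 Conclusions

Under polynomial decay of the inverse covariance matrix and the conditions of Section 2, HAR inference can be valid without stationarity and without a bound on persistence. It can also match the infeasible length, up to a persistence threshold that is sharp for $s\ne1$. For $s=2$, the threshold is the local-to-unity boundary. For $1<s<2$, it is a smaller power of $T$ than stationarity allows. For $s<1$, it is a power of $\log T$. Because the lower bound covers all intervals, this conflict between nonstationarity and persistence belongs to the inference problem itself.

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the AMS* 6.

Andrews, D. W. K. (1991). Heteroskedasticity and autocorrelation consistent covariance matrix estimation. *Econometrica* 59.

Andrews, D. W. K., and M. Li (2024). Inference in a stationary/nonstationary autoregressive time-varying-parameter model. arXiv:2411.00358.

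Casini, A. (2023). Theory of evolutionary spectra for heteroskedasticity and autocorrelation robust inference in possibly misspecified and nonstationary models. *Journal of Econometrics* 235.

Casini, A. (2024). The fixed-$b$ limiting distribution and the ERP of HAR tests under nonstationarity. *Journal of Econometrics* 238. arXiv:2111.14590.

Dou, L. (2024). Optimal HAR inference. *Quantitative Economics* 15.

Dufour, J.-M. (1997). Some impossibility theorems in econometrics with applications to structural and dynamic models. *Econometrica* 65.

Gallagher, P. X. (1967). The large sieve. *Mathematika* 14.

Hoffmann, M., and R. Nickl (2011). On adaptive inference and confidence bands. *Annals of Statistics* 39.

Ibragimov, R., and U. K. Müller (2010). $t$-statistic based correlation and heterogeneity robust inference. *Journal of Business & Economic Statistics* 28.

Jansson, M. (2004). The error in rejection probability of simple autocorrelation robust tests. *Econometrica* 72.

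Kiefer, N. M., T. J. Vogelsang, and H. Bunzel (2000). Simple robust testing of regression hypotheses. *Econometrica* 68.

Low, M. G. (1997). On nonparametric confidence intervals. *Annals of Statistics* 25.

Müller, U. K. (2014). HAC corrections for strongly autocorrelated time series. *Journal of Business & Economic Statistics* 32.

Newey, W. K., and K. D. West (1987). A simple, positive semi-definite, heteroskedasticity and autocorrelation consistent covariance matrix. *Econometrica* 55.

Pötscher, B. M. (2002). Lower risk bounds and properties of confidence sets for ill-posed estimation problems with applications to spectral density and persistence estimation, unit roots, and estimation of long memory parameters. *Econometrica* 70.

Pötscher, B. M., and D. Preinerstorfer (2018). Controlling the size of autocorrelation robust tests. *Journal of Econometrics* 207.

Preinerstorfer, D., and B. M. Pötscher (2016). On size and power of heteroskedasticity and autocorrelation robust tests. *Econometric Theory* 32.

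Rudelson, M., and R. Vershynin (2015). Small ball probabilities for linear images of high-dimensional distributions. *International Mathematics Research Notices*.

Simon, B. (1983). Semiclassical analysis of low lying eigenvalues, I. *Annales de l'Institut Henri Poincaré A* 38.

Sun, Y., P. C. B. Phillips, and S. Jin (2008). Optimal bandwidth selection in heteroskedasticity–autocorrelation robust testing. *Econometrica* 76.

Toulis, P. (2019). Asymptotic validity and finite-sample properties of approximate randomization tests. arXiv:1908.04218.

---

# Supplement

## S.A Mathematical Proofs

The letters $C$ and $c$ denote positive constants that do not depend on $T$ or on the law of the data. Subscripts that are sets denote subvectors and submatrices. Uniform statements are proved along arbitrary sequences of laws.

### S.A.1 Proof of Theorem 3.1

We need three preliminary lemmas.

**Lemma S.1.** *Under Assumption 2.3, for every nonzero matrix $B$ and every $\epsilon>0$,*
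$$\mathbb P\big(\|Bu\|^2\le\epsilon^2\,\mathbb E\|Bu\|^2\big)\le C\sqrt\epsilon,$$
*where $C$ depends only on $H$.*

*Proof.* We use Theorem 1.2 of Rudelson and Vershynin (2015). It states that if independent variables have densities bounded by $H$, then any linear combination with a unit coefficient vector has density bounded by $\sqrt2H$.

Normalize so that $\|B\|_F=1$, and let $g$ be an independent standard normal vector. By Markov's inequality,
$$\mathbb P(\|B'g\|^2\le\epsilon)\le\exp(1/2)\,\mathbb E\exp\{-\|B'g\|^2/(2\epsilon)\}\le\exp(1/2)(1+1/\epsilon)^{-1/2}\le2\sqrt\epsilon .$$
Given $\|Bu\|\le\epsilon$, we have $|g'Bu|\le\epsilon$ with probability at least $1/2$. Conditioning instead on $g$, we obtain
$$\mathbb P(\|Bu\|\le\epsilon)\le2\,\mathbb P(|g'Bu|\le\epsilon)\le4\sqrt\epsilon+4\sqrt2H\sqrt\epsilon .\qquad\square$$

Let $U_\omega=\mathrm{diag}(\exp(\mathrm i\omega t))$.

**Lemma S.2.** *Let $\Sigma\in\mathcal M(s,\Lambda)$.*

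*(i) If the supports of the nonzero vectors $x$ and $\tilde x$ are at distance at least $m\ge1$, then*
$$\mathrm{Corr}(x'e,\tilde x'e)^2\le\tfrac12\Lambda m^{-s}\|\Sigma\|.$$

*(ii) For $x\in\mathbb C^T$ and $\omega>0$,*
$$\tfrac12\sum_\pm(U_{\pm\omega}x)^*\Theta(U_{\pm\omega}x)\le x^*\Theta x+2\Lambda\omega^s\|x\|^2 .$$
*For real $x$, the two terms on the left are equal.*

*Proof.* (i) Let $v=\Sigma x$ and $g_t=\min\{1,\mathrm{dist}(t,\mathrm{supp}\,x)/m\}$. With products of vectors taken entrywise,
$$(gv)'\Theta(gv)=(g^2v)'\Theta v-\tfrac12\sum_{i,j}\Theta_{ij}(g_i-g_j)^2v_iv_j .$$
The first term equals $(g^2v)'x=0$. Since $|g_i-g_j|\le\min\{1,|i-j|/m\}$, the second is at most
$$\tfrac12\Lambda m^{-s}\|v\|^2\le\tfrac12\Lambda m^{-s}\|\Sigma\|\,x'\Sigma x.$$
Since $g=1$ on the support of $\tilde x$, we have $\tilde x'\Sigma x=\tilde x'(gv)$. The square of this is at most $(\tilde x'\Sigma\tilde x)\,(gv)'\Theta(gv)$.

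(ii) The left side is $\sum_{i,j}\Theta_{ij}\bar x_ix_j\cos\omega(i-j)$. Use $1-\cos\omega k\le2\min\{1,|k|/m\}^2$ with $m=\max\{1,1/\omega\}$. $\square$

The next lemma is the main step.

**Lemma S.3.** *Let the conditions of Theorem 3.1 hold. Fix $C_0,\alpha_0>0$, and put $\tau=C_0qm_TL_T$. Along any sequence of laws with $\mathbb P(\max_W\|\widehat e_W\|^2\le\tau)\ge\alpha_0$,*
$$\|\Sigma\|=O(T^sq^{-6}). \tag{S.1}$$

*Proof.* Lemma S.1 gives $\mathbb E\|\widehat e_W\|^2\le C\tau$ for every window. Since $xx'\preceq(x'\Theta x)\Sigma$, it follows that
$$\|(Mx)_W\|^2\le C\tau\,x^*\Theta x \tag{S.2}$$
for real $x$, and hence for complex $x$. Let $\nu=\|\Sigma\|$, and let $v$ be a real unit vector with $\Theta v=v/\nu$.

**Case $s>1$.** The only window is the whole sample, and $\tau\le C_0T^sq^{-6}$. By Parseval's identity,
$$\sum_{j=0}^{T-1}\|A'U_{2\pi j/T}A\|_F^2=T\sum_th_t^2\le H .$$
So some $\omega=2\pi j/T$ with $1\le j\le\lceil4H\rceil$ has $\|A'U_\omega A\|\le1/2$. The Gram matrix of $(A,\,U_\omega^*A)$ then has norm at most $3/2$. Hence $\|A'v\|^2+\|A'U_\omega v\|^2\le3/2$. By (S.2) and Lemma S.2(ii),
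$$\tfrac12\le\|Mv\|^2+\|MU_\omega v\|^2\le C\tau(\nu^{-1}+T^{-s}).$$
Since $\tau T^{-s}\to0$, we get $\nu=O(\tau)$.

**Case $s\le1$.** Write $m=m_T$. Note that $m$, $q$ and $\tau$ are bounded by powers of $\log T$. Put $\gamma=10\Lambda m^{-s}$. By the definition of $L_T^*$,
$$\tau\gamma\le CqL_T^{2-s}(\log T)^{1-s}=Cq(L_T/L_T^*)^{2-s}\log T=o(\log T). \tag{S.3}$$
Call a window $W$ *weak* if $\lambda_{\min}(\Theta_{WW})<\gamma$. Let $J=\lceil T^{s/10}\rceil$.

*Step 1: for large $T$, there are no $J$ disjoint weak windows.* Suppose that $W_1,\dots,W_J$ are such windows, with union $B_0$. By Assumption 2.1,
$$\|P_{B_0B_0}\|\le\sum_{t\in B_0}h_t\le\bar h:=(JmH/T)^{1/2},\qquad\text{and}\qquad \bar h\sqrt J\to0 .$$
Given the errors outside $B_0$, the vector $\widehat e_{B_0}$ is a constant plus $M_{B_0B_0}x$, where $x\sim\mathscr N(0,(\Theta_{B_0B_0})^{-1})$. By Anderson (1955), shifting a centered Gaussian vector cannot increase the probability of a symmetric convex set. Therefore
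$$\alpha_0\le\mathbb P\big(\max_i\|(M_{B_0B_0}x)_{W_i}\|^2\le\tau\big).$$
On this event, for large $T$, we have $\|x\|\le2\sqrt{J\tau}$. Thus $\|x_{W_i}\|\le\sqrt\tau+\bar h\|x\|\le2\sqrt\tau$ for every $i$.

Given the other coordinates of $x$, the vector $x_{W_i}$ is Gaussian with covariance $(\Theta_{W_iW_i})^{-1}$. This matrix has an eigenvalue above $1/\gamma$. So the conditional probability that $\|x_{W_i}\|>2\sqrt\tau$ is at least $\pi_T=\mathbb P(\chi_1^2>4\tau\gamma)$. By (S.3), $\pi_T=T^{-o(1)}$. Successive conditioning gives $\alpha_0\le(1-\pi_T)^J\to0$, a contradiction.

Let $B$ be the union of all weak windows and $G$ its complement. Every weak window meets a member of a maximal disjoint family of weak windows. Hence $B$ is covered by $3J$ windows.

*Step 2: $\Theta_{GG}\succeq(\gamma/2)\mathrm{Id}$.* Let $g(t)=\{2/(m+1)\}^{1/2}\sin(\pi t/(m+1))$ for $1\le t\le m$, and $g(t)=0$ otherwise. Then $\sum_t g(t)^2=1$ and $\sum_t(g(t)-g(t-1))^2\le\pi^2/m^2$. So $\Gamma(l)=\sum_tg(t)g(t+l)$ satisfies
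$$0\le1-\Gamma(l)\le5\min\{1,|l|/m\}^2 .$$
Let $x$ be supported on $G$, and set $x^k_t=g(t-k)x_t$ for $k\in\mathbb Z$. Each nonzero $x^k$ is supported in a window that meets $G$, and such a window is not weak. Therefore
$$\gamma\|x\|^2\le\sum_k(x^k)'\Theta x^k=\sum_{i,j}\Theta_{ij}\Gamma(i-j)x_ix_j\le x'\Theta x+5\Lambda m^{-s}\|x\|^2 .$$
This proves the claim.

*Step 3: the bound on $\nu$.* If $\nu\le4/\gamma$, then (S.1) holds. Otherwise, use
$$(\Theta_{GG}-\nu^{-1}\mathrm{Id})v_G=-\Theta_{GB}v_B,\qquad \|\Theta_{GB}\|\le[\Theta]_1\le\Lambda.$$
By Step 2, $\|v_G\|\le(4\Lambda/\gamma)\|v_B\|\le m\|v_B\|$. Hence $\|v_B\|\ge1/(2m)$. Also,
$$\|(Pv)_B\|^2\le\sum_{t\in B}h_t\le(3JmH/T)^{1/2}=o(m^{-2}).$$
For large $T$, summing (S.2) over the windows that cover $B$ gives
$$\frac1{16m^2}\le\|(Mv)_B\|^2\le\frac{CJ\tau}\nu .$$
Thus $\nu\le T^{s/10+o(1)}$, which implies (S.1). $\square$

*Proof of Theorem 3.1.* Steps 1–3 study the bounded interval (3.2) along a sequence of laws satisfying (S.1). The only properties of $q$ that they use are $q\to\infty$ and $q^2=o(T)$. Define $Z_j,S,D,N$ as in Section 3 with $e$ in place of $\widehat e$, and put $Z=\sum_jZ_j=A'e$.

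*Step 1: reduction to independent blocks.* Fix a parity and a coordinate, and let $Y_j$ be that coordinate of $Z_j$. In this step, sums run over $j$ of the given parity. Put $V_j=\mathrm{Var}(Y_j)$ and $V=\sum V_j$. The case $V=0$ is trivial.

Let $Y_j^0$ be the linear projection of $Y_j$ on the errors dated before $I_{j-1}$, with $Y_j^0=0$ for $j\le2$. By Lemma S.2(i) and (S.1),
$$\mathrm{Var}(Y_j^0)\le C(T/q^2)^{-s}\|\Sigma\|V_j\le Cq^{-2}V_j .$$
Hence both $\mathbb E(\sum Y_j^0)^2$ and $\mathbb E\sum(Y_j^0)^2$ are $O(V/q)$.

The variable $Y_j-Y_j^0$ is a linear form in $\{u_t:t\in I_{j-1}\cup I_j\}$. These variables are therefore independent, and their fourth moments are at most $CV_j^2$. Chebyshev's inequality and Lemma S.1 give
$$\sum Y_j=O_{\mathbb P}(V^{1/2}),\qquad V\Big/\sum Y_j^2=O_{\mathbb P}(1). \tag{S.4}$$
If also $\max V_j/V\to0$, then Lyapunov's theorem and Chebyshev's inequality give
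$$V^{-1/2}\sum Y_j\Rightarrow\mathscr N(0,1),\qquad V^{-1}\sum Y_j^2\overset{\mathbb P}{\to}1 . \tag{S.5}$$

*Step 2: coverage of (3.2).* Take the first coordinate and the odd blocks. After passing to a subsequence, one of two cases holds.

If $\max V_j/V\le q^{-1/8}$, then (S.5) gives $\mathbb P(|\sum Y_j|\le zS)\to1-\alpha$.

If $\max V_j/V>q^{-1/8}$, apply Lemma S.1 to the block of largest variance. It shows that $q^{1/8}\max|Y_j|/V^{1/2}\to\infty$ in probability. By (S.4), $\mathbb P(|\sum Y_j|\le q^{1/8}\max|Y_j|)\to1$.

For the even blocks, (S.4) gives $\mathbb P(|\sum Y_j|\le q^{1/8}(\sum Y_j^2)^{1/2})\to1$. Combining the two parities,
$$\liminf\mathbb P\big(|a'e|\le zS+q^{1/8}D\big)\ge1-\alpha. \tag{S.6}$$

It remains to pass from errors to residuals. We have $\widehat Z_j=Z_j-Q_jZ$ with $Q_j=\sum_{t\in I_j}A_tA_t'$. Since $|I_j|\le2T/q$,
$$\sum_j\|Q_j\|^2\le\sum_j\Big(\sum_{t\in I_j}h_t\Big)^2\le2H/q. \tag{S.7}$$
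Applying (S.4) to every coordinate and parity gives $\|Z\|/N=O_{\mathbb P}(1)$. Therefore
$$\Big(\sum_j\|\widehat Z_j-Z_j\|^2\Big)^{1/2}=O_{\mathbb P}(q^{-1/2})N.$$
It follows that $\widehat N/N\overset{\mathbb P}{\to}1$ and
$$z|\widehat S-S|+q^{1/8}|\widehat D-D|=O_{\mathbb P}(q^{-3/8})\widehat N. \tag{S.8}$$
This is at most $q^{-1/4}\widehat N$ with probability tending to one. By (S.6), the interval (3.2) has limiting coverage at least $1-\alpha$.

*Step 3: length of (3.2) on $\mathcal P(L,K)$.* We have $a_t^2\le h_t$, and the sum of $h_t$ over the even blocks is at most $(H/q)^{1/2}$. So
$$\mathrm{Var}\Big(\sum_{j\text{ even}}Z_{j1}\Big)+\mathbb E\sum_{j\text{ even}}Z_{j1}^2=O(L^2q^{-1/2}).$$
For the odd blocks, (S.7) gives $\sum V_j^2=O(L^4/q)$. Since $\Omega_T\geq L^2/K$, Step 1 implies $V/\Omega_T\to1$. Thus (S.5) applies, and
$$a'e/\Omega_T^{1/2}\Rightarrow\mathscr N(0,1),\qquad S^2/\Omega_T\overset{\mathbb P}{\to}1 .$$
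Also $\mathbb E\sum_{j\text{ odd}}Z_{j1}^4=O(L^4/q)$, so $D=O_{\mathbb P}(Lq^{-1/4})$. Finally, $\mathbb EN^2\le p\|\Sigma\|$. By (S.8), the half-length of (3.2) is $z\|w\|\Omega_T^{1/2}(1+o_{\mathbb P}(1))$.

*Step 4: the check (3.1).* Suppose part (i) fails. Then, along some sequence of laws, the noncoverage probability exceeds $\alpha$ by a fixed amount. Noncoverage requires (3.1), so Lemma S.3 yields (S.1). This contradicts Step 2.

For part (ii), the bound $\|\Sigma\|\le KL_T^2$ gives (S.1) directly. By Step 3, it is enough to show that the left side of (3.1) is $O_{\mathbb P}(L_T)$.

For $s>1$, this follows from $\mathbb E\|\widehat e\|^2\le KTL_T$. For $s\le1$, Gaussian concentration and a union bound give
$$\max_W\|e_W\|\le(Km_TL_T)^{1/2}+(4KL_T^2\log T)^{1/2}\le3(Km_TL_T)^{1/2}$$
with probability at least $1-1/T$. Moreover, $\mathbb E\|Pe\|^2\le pKL_T^2\le pKm_TL_T$. This completes the proof. $\square$

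### S.A.2 Proof of Theorem 4.1

Write $\iota$ for the vector of ones, so that $\Theta_L\iota=L^{-2}\iota$ and $\|\Sigma_L\|=L^2$. With $\nabla$ denoting first differences,
$$x_t^2\le\|x\|^2/T+2\|x\|\|\nabla x\|\le(L^2/T+L)\,x'\Theta_Lx .$$
Hence $(\Sigma_L)_{tt}\le2L$ for $L\le T$. This proves the inclusion $\mathcal N(L,\varepsilon)\subset\mathcal P(L,4)$.

**Part (ii).** Draw $\beta_0\sim\mathscr N(0,\eta^2)$ with $\eta=T\ell_T$, independently of $e\sim\mathscr N(0,\Sigma_L)$. Then $y\sim\mathscr N(0,\Sigma_L+\eta^2\iota\iota')$. Its inverse covariance matrix is $\Theta_L-E$, where
$$E=\frac{L^{-4}\iota\iota'}{\eta^{-2}+TL^{-2}},\qquad[E]_m\le L^{-2}\min\{1,T/m\}^2\le m^{-s}.$$
So this is a mean-zero law with covariance in $\mathcal M(s,3)$. Apply validity to this law, and also conditionally on $\beta_0$. Then $\mathrm{CI}$ contains both $0$ and $\beta_0$ with probability at least $1-2\alpha-o(1)$. Since $\mathbb P(|\beta_0|\geq\ell_T)\to1$, the claim follows.

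**Part (i).** We construct two mixtures that are close in total variation. One mixes laws with mean zero. The other mixes laws in $\mathcal N(L,\varepsilon)$ with means of order $\Pi_TL/\sqrt T$.

*Step 1: basis functions.* For a small constant $c_0\le1/2$, put
$$\ell=\lceil L\rceil,\qquad R=\lfloor c_0L^{2/s}\rfloor,\qquad n=\lfloor T/R\rfloor\geq2,\qquad d=\lfloor R/(\ell+1)\rfloor .$$
Then $d\asymp L^{2/s-1}$, and the hypotheses imply $d/\log T\to\infty$. Split the sample into $n$ blocks of length $R$, with the last block absorbing the remainder. In each block, take $d$ disjoint cells of $\ell+1$ consecutive dates.

On cell $i$ of block $k$, let $b_{ki}$ be proportional to $\sin^2(\pi j/\ell)$, $j=0,\dots,\ell$. Set it to zero elsewhere. Before scaling, $\|b_{ki}\|^2\asymp L$, and $\Theta_Lb_{ki}$ is supported in the cell with entries $O(L^{-2})$. We scale so that $b_{ki}'\Theta_Lb_{ki}=1$. The $b_{ki}$ are then $\Theta_L$-orthonormal, and
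$$\|\Theta_Lb_{ki}\|\le C/L. \tag{S.9}$$

For $2\le k\le n$, let $\psi_k$ equal $\sin^2(\pi j/(2\ell))$ on the first cell of block $k$, zero before that cell and one after it. Let $\psi_1=\iota$, $\psi_{n+1}=0$ and $\varphi_k=\psi_k-\psi_{k+1}$. Then $\sum_k\varphi_k=\iota$. Both $\varphi_k$ and $\Theta_L\varphi_k$ are supported in blocks $k$ and $k+1$. The entries of $\Theta_L\varphi_k$ are $O(L^{-2})$, so
$$\varphi_k'\Theta_L\varphi_k\le CR/L^2,\qquad\|\Theta_L\varphi_k\|^2\le CR/L^4. \tag{S.10}$$
The constants in (S.9)–(S.10) are absolute.

*Step 2: the slow factor.* Define the symmetric $n\times n$ matrix $\mathcal L$ by
$$x'\mathcal Lx=\sum_{k<l}|k-l|^{-1-s}(x_k-x_l)^2.$$
Choose $\kappa=\kappa(s)>0$ so that $\kappa\mathcal L$ has absolute row sums at most $1/8$. For a small constant $\eta$, let
$$\zeta\sim\mathscr N(0,\Psi^{-1}),\qquad\Psi=\kappa d\mathcal L+(n\eta^2)^{-1}\mathrm{Id}.$$
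Write $\xi=n^{-1}\sum_k\zeta_k\sim\mathscr N(0,\eta^2)$ and $\delta_k=\zeta_k-\xi$. We claim that
$$\max_k\mathrm{Var}(\delta_k)\le C\Pi_T^{-2},\qquad\mathbb E\max_k|\delta_k|\to0. \tag{S.11}$$

Let $I$ be a set of consecutive indices, and let $\bar x_I$ be the average of $x$ on $I$. All weights within $I$ are at least $|I|^{-1-s}$. Hence
$$\sum_{k\in I}(x_k-\bar x_I)^2\le|I|^s\,x'\mathcal Lx.$$
If $I'$ is one of two nearly equal halves of $I$, then $(\bar x_{I'}-\bar x_I)^2\le3|I|^{s-1}x'\mathcal Lx$. Since $\mathrm{Var}(f'\zeta)=\sup_x(f'x)^2/x'\Psi x$,
$$\mathrm{Var}(\bar\zeta_{I'}-\bar\zeta_I)\le3|I|^{s-1}/(\kappa d).$$

Now halve $\{1,\dots,n\}$ repeatedly. Each $\delta_k$ is a sum of at most one such difference from each generation $j=0,\dots,\lceil\log_2n\rceil-1$. Generation $j$ has at most $2^{j+1}$ differences. Each has standard deviation at most
$$\sigma_j=Cd^{-1/2}(n2^{-j})^{(s-1)/2}.$$
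Thus $\mathrm{Var}(\delta_k)^{1/2}\le\sum_j\sigma_j$. The Gaussian maximal inequality gives $\mathbb E\max_k|\delta_k|\le C\sum_j\sqrt{j+1}\,\sigma_j$. Up to constants, these sums are bounded as follows.

| | $s<1$ | $s=1$ | $s>1$ |
|---|---|---|---|
| $\sum_j\sigma_j$ | $d^{-1/2}$ | $d^{-1/2}\log T$ | $(n^{s-1}/d)^{1/2}$ |
| $\sum_j\sqrt{j+1}\,\sigma_j$ | $(\log T/d)^{1/2}$ | $(\log^3T/d)^{1/2}$ | $(n^{s-1}/d)^{1/2}$ |

Since $d\asymp L^{2/s-1}$ and $n^{s-1}/d\asymp T^{s-1}/L$, (S.11) follows.

*Step 3: the two mixtures.* Let $\mu=c_1\Pi_TL/\sqrt T$ for a small constant $c_1\le1$. Since $L\le T^{s/2}$, we have $\mu\le c_1\sqrt L$ in all three cases.

Take $e^0\sim\mathscr N(0,\Sigma_L)$ and standard normal variables $g=(g_{ki})$, independent of each other and of $\zeta$. Put $v_k=\sum_ig_{ki}b_{ki}$ and
$$y^{(0)}=e^0+\sum_k\zeta_k(v_k+\mu\varphi_k),\qquad y^{(1)}=e^0+\sum_k\zeta_kv_k+\mu\xi\iota .$$
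Given $(\zeta,g)$, both vectors are Gaussian with covariance $\Sigma_L$. Their means differ by $\mu\sum_k\delta_k\varphi_k$. By (S.10)–(S.11), the total variation distance between their laws is at most
$$\frac\mu2\,\mathbb E\Big\|\Theta_L^{1/2}\sum_k\delta_k\varphi_k\Big\|\le C\mu\Big(\frac{Rn}{L^2\Pi_T^2}\Big)^{1/2}\le Cc_1. \tag{S.12}$$

*Step 4: the law of $y^{(1)}$ given $\zeta$.* This law is Gaussian with mean $\mu\xi\iota$ and covariance
$$\Sigma_\zeta=\Sigma_L+\sum_{k,i}\zeta_k^2b_{ki}b_{ki}'.$$
Suppose $\max_k\zeta_k^2\le\varepsilon'$. Orthonormality gives $\Sigma_L\preceq\Sigma_\zeta\preceq(1+\varepsilon')\Sigma_L$ and
$$\Theta_L-\Sigma_\zeta^{-1}=\sum_{k,i}\frac{\zeta_k^2}{1+\zeta_k^2}\,\Theta_Lb_{ki}b_{ki}'\Theta_L .$$
The right side is block diagonal over cells. By (S.9), its seminorm $[\cdot]_m$ is at most $C\varepsilon'L^{-2}(\ell/m)^2$. For a small constant $\varepsilon'\le\varepsilon$, this is at most $m^{-s}$. Then $\Sigma_\zeta\in\mathcal M(s,3)$, and the error law lies in $\mathcal N(L,\varepsilon)$.

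*Step 5: the law of $y^{(0)}$ given $g$.* This law is Gaussian with mean zero and covariance $\Sigma_g=\Sigma_L+B\Psi^{-1}B'$, where $B$ has columns $v_k+\mu\varphi_k$. Consider the event
$$\max_k\Big|d^{-1}\sum_ig_{ki}^2-1\Big|\le1/8.$$
Its probability tends to one because $d/\log T\to\infty$. We show that $\Sigma_g\in\mathcal M(s,3)$ on this event, for large $T$. In this step, $C$ depends only on $s$.

By the Woodbury identity,
$$\Sigma_g^{-1}=\Theta_L-FGF',\qquad F=\Theta_LB,\qquad G=(\Psi+B'\Theta_LB)^{-1}.$$
We use (S.9), (S.10), $R\le CdL$ and $\mu\le c_1\sqrt L$. They show that the columns of $F$ satisfy $\|F_k\|^2\le Cd/L^2$. They also show that $B'\Theta_LB$ differs from $\mathrm{diag}(\sum_ig_{ki}^2)$ by a tridiagonal matrix with entries at most $Cc_1d$ in absolute value. For small $c_1$ and large $T$, we therefore have $G^{-1}=d(\mathrm{Id}+E)$, where $E$ has absolute row sums at most $1/2$.

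For $t>0$, let
$$\langle E\rangle_t=\max_k\sum_l|E_{kl}|\min\{1,|k-l|/t\}^2 .$$
Off the diagonal, $|E_{kl}|\le C|k-l|^{-1-s}$. Since $s<2$, this gives $\langle E\rangle_t\le Ct^{-s}$ for all $t>0$. For nonnegative $t_i$,
$$\min\{1,t_1+\dots+t_j\}^2\le j\sum_i\min\{1,t_i\}^2.$$
Expanding the matrix product then gives $\langle E^j\rangle_t\le j^22^{1-j}\langle E\rangle_t$. By the Neumann series, $dG$ has absolute row sums at most $2$, and $\langle dG\rangle_t\le Ct^{-s}$.

Dates in the supports of $F_k$ and $F_l$ are at most $(|k-l|+3)R$ apart. For a unit vector $x$, let $x^{(k)}$ be its norm on blocks $k$ and $k+1$. Then $\sum_k(x^{(k)})^2\le2$. The Cauchy–Schwarz inequality and the row-sum bound for symmetric matrices give
$$\begin{aligned}
[FGF']_m&\le\sup_{\|x\|=1}\sum_{k,l}|G_{kl}|\min\{1,(|k-l|+3)R/m\}^2\,\|F_k\|\|F_l\|\,x^{(k)}x^{(l)}\\
&\le CL^{-2}\big(\langle dG\rangle_{m/R}+\min\{1,3R/m\}^2\big)\\
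&\le CL^{-2}(R/m)^s\le Cc_0^s\,m^{-s}.
\end{aligned}$$
Fix $c_0$ so that $Cc_0^s\le1$. Then $\Sigma_g\in\mathcal M(s,3)$.

*Step 6: conclusion.* With $c_0$ fixed, take $c_1$ small enough for Step 5 and so that (S.12) is at most $\varepsilon/2$. By (S.11), we can choose $\eta$ and then $c_2>0$ such that the event
$$\mathcal G=\{\max_k\zeta_k^2\le\varepsilon',\ |\xi|\ge c_2\}$$
has probability at least $1-\varepsilon/2$ for large $T$.

Validity and Step 5 give $\mathbb P(0\notin\mathrm{CI}(y^{(0)}))\le\alpha+o(1)$. By (S.12),
$$\mathbb P(0\notin\mathrm{CI}(y^{(1)}))\le\alpha+\varepsilon/2+o(1).$$
Validity and Step 4 give
$$\mathbb P(\mathcal G,\ \mu\xi\notin\mathrm{CI}(y^{(1)}))\le\alpha+o(1).$$
Hence, with probability at least $1-2\alpha-\varepsilon-o(1)$, the event $\mathcal G$ occurs and $|\mathrm{CI}(y^{(1)})|\ge c_2\mu$. Some $\zeta\in\mathcal G$ attains at least this conditional probability. By Step 4, this proves the claim with $c=c_1c_2$. $\square$

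### S.A.3 Proof of Theorem 4.2

Let $f_\omega=T^{-1/2}U_\omega\iota$ and $\mathcal I(\omega)=f_\omega^*\Sigma f_\omega$. We first show that, for all $\omega_0$ and all $\omega>0$,
$$\mathcal I(\omega_0)\le(1+2\Lambda\omega^s\|\Sigma\|)\max_\pm\mathcal I(\omega_0\pm\omega). \tag{S.13}$$
With $v=\Sigma f_{\omega_0}$, we have $\mathcal I(\omega_0)=f_{\omega_0\pm\omega}^*U_{\pm\omega}v$. Hence
$$\mathcal I(\omega_0)^2\le\mathcal I(\omega_0\pm\omega)\,(U_{\pm\omega}v)^*\Theta(U_{\pm\omega}v).$$
Average over the two signs and apply Lemma S.2(ii). Since $v^*\Theta v=\mathcal I(\omega_0)$ and $\|v\|^2\le\|\Sigma\|\mathcal I(\omega_0)$, we obtain (S.13).

**Part (i).** Put $\omega=2\pi/T$ and $\epsilon_T=2\Lambda\omega^s$. We have $\mathcal I(0)=\Omega_T$, $\mathcal I(-\omega)=\mathcal I(\omega)$ and $\|\Sigma\|\le\mathrm{tr}\,\Sigma=\Omega_T+\mathbb E\|\widehat e\|^2$. So (S.13) gives
$$\Omega_T\le\mathcal I(\omega)\big(1+\epsilon_T\Omega_T+\epsilon_T\mathbb E\|\widehat e\|^2\big).$$
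Note that $f_\omega^*y=f_\omega^*e$. By Lemma S.1, there is a constant $C_1=C_1(\alpha,H)$ such that, with probability at least $1-\alpha/2$,
$$\mathcal I(\omega)\le\bar I:=C_1|f_\omega^*y|^2,\qquad\mathbb E\|\widehat e\|^2\le\bar E:=C_1\|\widehat e\|^2 .$$
On this event, $\epsilon_T\bar I\le1/2$ implies $\Omega_T\le\bar\Omega:=2\bar I(1+\epsilon_T\bar E)$.

Report $[\bar y\pm\{2\bar\Omega/(\alpha T)\}^{1/2}]$ if $\epsilon_T\bar I\le1/2$, and $\mathbb R$ otherwise. Chebyshev's inequality gives coverage at least $1-\alpha$. On $\mathcal P(L,K)$, we have $\bar I=O_{\mathbb P}(L^2)$ and $\bar E=O_{\mathbb P}(TL)$. Since $\epsilon_TL^2\to0$, the stated length follows.

**Part (ii).** Choose $q\to\infty$ with $q^7L_T^2\log T\le T^s$, so that $q^2=o(T)$. Use the interval of Section 3, with (3.1) replaced by
$$\max_{1\le j<T}|f_{2\pi j/T}^*y|^2\le\tau:=qL_T^2\log T. \tag{S.14}$$
On $\mathcal P(L,K)$ with $L\le L_T$, the bound (S.1) holds. A Gaussian union bound shows that (S.14) holds with probability tending to one. By the proof of Theorem 3.1, it remains to derive (S.1) for Toeplitz $\Sigma$ when (S.14) has probability at least $\alpha$. In that case, Lemma S.1 gives $\mathcal I(2\pi j/T)\le C\tau$ for $1\le j<T$.

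A positive definite Toeplitz matrix has a spectral measure $F$. That is, $x^*\Sigma x=\int|\widehat x|^2dF$, where $\widehat x(\lambda)=\sum_tx_t\exp(-\mathrm it\lambda)$. Split the circle into $2T$ arcs $J_k$ of length $\pi/T$, centered at $\pi k/T$. For $x=f_{\pi k/T}$, we have $|\widehat x|^2\ge cT$ on $J_k$. So
$$F(J_k)\le C\,\mathcal I(\pi k/T)/T.$$
As in Gallagher (1967), for every $x$,
$$\sum_k\sup_{J_k}|\widehat x|^2\le\frac T\pi\int|\widehat x|^2d\lambda+2\int|\widehat x|\Big|\frac{d\widehat x}{d\lambda}\Big|d\lambda\le CT\|x\|^2 .$$
Thus $\|\Sigma\|\le C\,\mathcal I(\pi k/T)$ for some $k$.

For large $T$, there is $j\in\{1,2,3,4\}$ with the parity of $k$ such that neither $k+j$ nor $k-j$ is a multiple of $2T$. Apply (S.13) with $\omega_0=\pi k/T$ and $\omega=\pi j/T$. This gives
$$\|\Sigma\|\le C\tau(1+T^{-s}\|\Sigma\|).$$
Since $\tau\le T^sq^{-6}$, (S.1) follows. $\square$

### S.A.4 Proof of Corollary 4.1

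The modified interval is scale equivariant, so we may take $\varsigma=1$. By Markov's inequality, $\mathbb P(\widehat\varsigma^{\,2}>2/\alpha)\le\alpha/2$. If the modified check holds with probability at least $\alpha$, then Lemma S.3 applies with $C_0=2/\alpha$ and $\alpha_0=\alpha/2$. Validity follows as in Step 4 of Section S.A.1.

By Lemma S.1, $1/\widehat\varsigma^{\,2}=O_{\mathbb P}(1)$. On $\mathcal P(L,K)$ with $L\le L_T$, the left side of (3.1) is $O_{\mathbb P}(L_T)$. So the modified check holds with probability tending to one, and Theorem 3.1(ii) follows.

For the lower bounds, note that every covariance matrix to which Section S.A.2 applies validity lies in $\mathcal M(s,3)$. It is enough to show that each has $\varsigma^2\le2$, since then $\Sigma/\varsigma^2\in\mathcal M(s,6)$.

For $\Sigma_L$, we have $T\varsigma^2\le\mathrm{tr}(\Theta_L\Sigma_L)=T$. Adding a random constant leaves $\varsigma^2$ unchanged. For $\Sigma_\zeta$, we have $\varsigma^2\le1+\varepsilon'$. For $\Sigma_g$, Step 5 and (S.11) give
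$$T\varsigma^2\le T+\|B'\Theta_LB\|\,\mathbb E\|\zeta\|^2\le T+Cdn=T\big(1+O(1/L)\big).$$
This is at most $2T$ for large $T$. $\square$
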